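\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\bn}{\boldsymbol\nu}
\newcommand{\Pe}{\mathrm{Pe}_h}
\newcommand{\HB}{H_B(\omega^*)}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\supp}{supp}

\title{Saturation of spectral coarse spaces for upwind\\ discretizations in the hyperbolic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For pure transport, the local eigenvalues of the multiscale spectral generalized finite element method (MS-GFEM) need not decay at all. Yet after an upwind discretization, its coarse spaces are observed to stop growing as the diffusion vanishes. We determine when and at which size this happens for upwind discontinuous Galerkin schemes of any degree $p\ge0$ on quasi-uniform, possibly unstructured meshes that are not aligned with the flow. Consider an interior cubic subdomain of size $H$ that is crossed by the flow, with a sufficiently large number $L$ of overlap and oversampling layers. If the overlap is thin, let the flow be transversal to its sides. For smooth velocity and reaction coefficients, diffusion of bounded contrast, and grid P\'eclet numbers $1\le\Pe\le\infty$, the number of eigenvalues above a small fixed threshold has the exact order
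\[
 (H/h)^{d-1}\min\big\{(\Pe/L)^{1/2},\,L^{-1/(2p+2)}\big\}^{d-1}.
\]

Thus the coarse space saturates at $\Pe\asymp L^{p/(p+1)}$. For generous overlap, its limiting local dimension is of order $(H/h)^{(d-1)(2p+1)/(2p+2)}$. We also bound the remaining eigenvalues, with a rate that is attained for pure transport on Cartesian grids with generous overlap. For periodic coercive problems, we deduce that the associated two-level Schwarz method converges uniformly down to zero diffusion, and that no other coarse space can improve the power of $h$.
\end{abstract}

\section{Introduction}

Transport of heat, solutes or particles is often so strongly dominated by convection that no affordable mesh resolves the diffusion. Such problems are commonly discretized by upwind finite volume or discontinuous Galerkin (DG) schemes \cite{LR,JP,DE}. Two-level Schwarz methods solve the resulting systems in parallel, and spectral coarse spaces \cite{GenEO,TW} adapt these methods to the coefficients. Their cost depends on the number of local eigenfunctions that have to be kept.

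The multiscale spectral generalized finite element method (MS-GFEM) \cite{BL,MSD} poses its eigenproblems on spaces of local solutions. Ma \cite{Ma} proved the decay $\exp(-cn^{1/d})$ of the $n$-th eigenvalue for a large class of elliptic problems, including conforming discretizations of convection-diffusion equations. For symmetric diffusion, the exponent was recently improved to $1/(d-1)$ by Jin \cite{Jin} and by Hauck, Ma and Peterseim \cite{HMP}. Following \cite{SMS}, Holbach, Bastian and Scheichl \cite{HBS} used MS-GFEM as a coarse space for convection-diffusion at high P\'eclet numbers. All these estimates require ellipticity and become void as the diffusion tends to zero. P\'eclet-uniform local approximation has been proved on tubes that follow the streamlines through the whole domain \cite{Saunier}, but the subdomains of a Schwarz method are usually crossed by the flow.

On such subdomains the continuous theory has to degenerate. For pure transport with constant velocity, every crosswind profile passes through unchanged, so there is no spectral decay. Nevertheless, the experiments in \cite[Section~5.4]{HBS} show that the discrete coarse space saturates as the diffusion vanishes, and that this happens earlier for finite volumes than for DG elements of degree one. The authors suggest discretization error and numerical diffusion as the cause, and they leave this regime without a theory. We ask for the quantitative law: \emph{at which P\'eclet number and at which size does the coarse space saturate?}

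On uniform grids, Fourier analysis shows that upwind DG of degree $p$ damps a wave of length $\ell$ at the rate $h^{2p+1}\ell^{-2p-2}$; see, e.g., \cite{Ainsworth}. We show that this rate governs the MS-GFEM spectrum also on unstructured meshes and for variable velocities. Two groups of earlier ideas enter the proofs. Weighted test functions, the control of streamline derivatives and the consistency error $h^{p+1/2}$ belong to the classical DG analysis of Johnson and Pitk\"aranta \cite{JP}. The comparison of energy determinants is due to Li and Wang \cite{LW}. It was applied to local approximation in \cite{Jin,HMP}, and we follow the layerwise version of \cite{HMP}.

Our results concern quasi-uniform meshes that are not aligned with the flow, diffusion of bounded contrast with $1\le\Pe\le\infty$, and interior subdomains with $L\ge L_0$ layers of overlap that satisfy the flow condition (V) below. We prove:
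\begin{enumerate}
\item an eigenvalue bound, uniform in the diffusion, whose decay sets in at a constant multiple of
\begin{equation}\label{eq:nstar}
 n_*=(H/h)^{d-1}\min\big\{(\Pe/L)^{1/2},\,L^{-1/(2p+2)}\big\}^{d-1},
\end{equation}
and which reads $C\exp(-c(n/n_*)^{(2p+2)/(d-1)})$ for $\Pe\ge L^{p/(p+1)}$ (Theorem~\ref{th:upper});
\item for smooth velocity and reaction coefficients, a lower bound showing that $n_*$ is the right order on every such mesh, without logarithmic loss (Theorem~\ref{th:lower}), together with the sharpness of the decay rate for pure transport on Cartesian grids with generous overlap (Theorem~\ref{th:cart}); and
\item for periodic coercive problems, convergence of the two-level iteration with $n_*$ eigenfunctions per subdomain up to a logarithm, including the case of zero diffusion, and, for smooth coefficients, a lower bound with the same power of $h$ for arbitrary coarse spaces (Theorems~\ref{th:iter} and~\ref{th:any}).
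\end{enumerate}
Section~\ref{sec:model} introduces the scheme and the assumptions. The local eigenvalues are analyzed in Section~\ref{sec:local} and the preconditioner in Section~\ref{sec:ras}.

\section{Governing equations and discretization}\label{sec:model}

In dimension $d\ge2$, we study
\begin{equation}\label{eq:pde}
 \dvg(-A\nabla u+\bb u)+\mu u=f,
\end{equation}
where $\bb$ is Lipschitz continuous with $|\bb|\le1$ and $\mu$ is bounded. The equation of \cite{HBS} is the case $\mu=0$. No sign is imposed on $\mu$ or $\dvg\bb$ before Section~\ref{sec:ras}. The tensor $A$ is symmetric and constant on each element, with
\[
 \varepsilon I\le A\le\kappa\varepsilon I,\qquad 0\le\varepsilon\le h,\qquad \Pe:=h/\varepsilon\in[1,\infty].
\]
Boundary conditions play no role, since we consider interior subdomains.

\subsection{Discontinuous Galerkin discretization}

The mesh is conforming, shape-regular and quasi-uniform. Its elements $T$ are closed and have diameter at most $h$. They are either simplices, with local space $\mathcal P=\mathbb P_p$, or axis-parallel boxes, with $\mathcal P=\mathbb Q_p$. Let $V_h$ be the DG space and $\Pi$ the $L^2$-projection onto it. On the union $\Gamma$ of the faces, $\bn$, $\jump{\cdot}$ and $\{\cdot\}$ denote the normal, jump and mean, and $\{\cdot\}_w$ is a convex combination of the two traces with facewise constant weights $w_T$. Gradients are taken elementwise. The bilinear form is $B_h=a_h+c_h$, where
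\begin{align*}
 a_h(u,v)&=\int A\nabla u\cdot\nabla v+\int_\Gamma\Big(\sigma\jump u\jump v-\{A\nabla u\}_w\cdot\bn\jump v-\{A\nabla v\}_w\cdot\bn\jump u\Big),\\
 c_h(u,v)&=\int(\mu uv-u\,\bb\cdot\nabla v)+\int_\Gamma\Big((\bb\cdot\bn)\{u\}+\tfrac12|\bb\cdot\bn|\jump u\Big)\jump v .
\end{align*}
For $p=0$ this is an upwind finite volume scheme. Integration by parts gives
\begin{equation}\label{eq:ibp}
 c_h(u,v)=\int\big(\bb\cdot\nabla u+(\mu+\dvg\bb)u\big)v+\int_\Gamma\jump u\Big(\tfrac12|\bb\cdot\bn|\jump v-(\bb\cdot\bn)\{v\}\Big).
\end{equation}
For a Borel set $D$, we write $\|\cdot\|_D$ for the $L^2(D)$-norm and
\[
 |v|_{1,D}^2:=\|\nabla v\|_D^2+h^{-1}\int_{\Gamma\cap D}\jump v^2 .
\]
As usual, the penalty $\sigma\asymp\varepsilon/h$ is taken so large that the discrete trace inequality yields
\begin{equation}\label{eq:eT}
 e_T(v):=\int_TA\nabla v\cdot\nabla v+\int_{\partial T}\Big(\tfrac12\sigma\jump v^2-2w_T(A\nabla v)|_T\cdot\bn\jump v\Big)\gtrsim\varepsilon|v|_{1,T}^2 .
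\end{equation}
On $V_h$ we have $a_h(v,v)=\sum_Te_T(v)$ and $|a_h(u,v)|\lesssim\varepsilon\sum_T|u|_{1,T}|v|_{1,T}$.

\subsection{The local eigenproblem}\label{sec:evp}

Let $0<\delta\le H\le1$, $L:=\delta/h$, and $K_r:=\{x:|x|_\infty<H/2+r\}$ for $r\in\R$. The partition of unity function $0\le\chi\le1$ equals one on $K_0$, is supported in $K_\delta$, and satisfies $|\nabla\chi|\le C_\chi/\delta$. The oversampling domain $\omega^*$ is the interior of a union of elements, with $K_{2\delta}\subset\omega^*\subset K_{3\delta}$. Hence overlap and oversampling both consist of about $L$ layers.

Let $V_h^0(\omega^*)$ be spanned by the functions on those elements of $\omega^*$ that have no face on $\partial\omega^*$, and let
\[
 \HB:=\{u\in V_h|_{\omega^*}:B_h(u,v)=0\text{ for all }v\in V_h^0(\omega^*)\}.
\]
With the elementwise nodal interpolant $I_h$, put $Pu:=I_h(\chi u)$. We say that an inequality holds \emph{up to $m$ modes} if it holds on a subspace of $\HB$ of codimension at most $m$. By the min-max principle, the MS-GFEM eigenvalues are
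\begin{equation}\label{eq:lambda}
 \lambda_n=\inf\big\{\lambda\ge0:\ |Pu|_{1,\omega^*}^2\le\lambda|u|_{1,\omega^*}^2\text{ up to $n-1$ modes}\big\}\in[0,\infty].
\end{equation}
The eigenproblem in \cite{HBS} uses the diffusion form, with $A$ replaced by $I$ if $\varepsilon=0$. Any discrete form equivalent to a multiple of $|\cdot|_{1,\omega^*}^2$ gives the eigenvalues \eqref{eq:lambda} up to bounded factors.

We fix $\beta,\theta\in(0,1)$ and $M\ge1$, suppose that $\widehat K:=K_{10\delta/\beta}$ lies in the meshed domain, and make two assumptions.
\begin{itemize}
\item[(V)] On $\widehat K$ we have $b_1\ge\beta$. In addition, either $\delta\ge\beta H$, or $|b_i|\ge\beta$ on $\widehat K$ for all $i$.
\item[(M)] For each $x\in K_{4\delta}$ there is $t\in[0,Mh]$ such that the ball of radius $\theta h$ around $x-t\bb(x)$ lies in a single element.
\end{itemize}

\begin{remark}
After relabeling and reflecting the axes, (V) holds for generous overlap on small subdomains away from stagnation points. Condition (M) excludes streamlines that follow $\Gamma$ over many elements, but it allows individual faces parallel to the flow. It holds for small $h$ if $|\bb\cdot\bn|\ge c>0$ on $\Gamma$. Indeed, the segment $0\le t\le h$ then comes close to boundedly many faces, and it spends a time $O(\theta h)$ within distance $\theta h$ of each.
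\end{remark}

All constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $d,p,\kappa,\beta,\theta,M,C_\chi$, the mesh and penalty constants, and the relevant norms of $\bb$ and $\mu$. They do not depend on $\varepsilon,h,\delta,H$ or $n$. \emph{Throughout, $L\ge L_0$ for a sufficiently large constant $L_0$.} We write $D^+$ for the $Ch$-neighborhood of $D$. Here $C$ may be enlarged finitely many times, and $C_1\ge1$ exceeds all its values.

The damping rate at wavelength $\ell$ and the shortest wavelength that survives the distance $\delta$ will turn out to be
\[
 \Phi(\ell):=\frac{\varepsilon}{\ell^2}+\frac{h^{2p+1}}{\ell^{2p+2}},\qquad
 \ell_*:=\max\big\{(\varepsilon\delta)^{1/2},\,(h^{2p+1}\delta)^{1/(2p+2)}\big\}.
\]
The number \eqref{eq:nstar} equals $(H/\ell_*)^{d-1}$. We note that
\begin{equation}\label{eq:scales}
 1\le\delta\Phi(\ell_*)\le2,\qquad C_1h\le\ell_*\le\delta L^{-1/2},\qquad \ell\,\Phi(\ell)\le2\quad\text{for }\ell\ge h .
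\end{equation}

\section{MS-GFEM near the hyperbolic limit}\label{sec:local}

The diffusion energy disappears in the limit, so we work with the total dissipation of the scheme and add a weighted $L^2$-term:
\[
 E_D(v):=\varepsilon|v|_{1,D}^2+\int_{\Gamma\cap D}|\bb\cdot\bn|\jump v^2+\int_D\rho v^2,\qquad
 \rho(x):=\frac1H+\sum_{i=1}^d\rho_0(x_i),
\]
where $\rho_0(s):=\delta\,(\delta+||s|-H/2|)^{-2}$. The weight satisfies $1\le\rho\lesssim1/\delta$, and it changes by at most a factor of four over a distance $\delta$. Within a distance $O(\delta)$ of any of the planes $x_i=\pm H/2$, we have $\rho\asymp1/\delta$.

We will use the following consequence of \eqref{eq:ibp} twice. If $v\in V_h$ and $\xi$ is piecewise $H^1$ with $\Pi\xi=0$, then
\begin{equation}\label{eq:orth}
 |c_h(v,\xi)|\lesssim\sum_TE_T(v)^{1/2}\big(\|\xi\|_T+\|\xi|_T\|_{\partial T}\big).
\end{equation}
Indeed, for $x_T\in T$ the polynomial $\bb(x_T)\cdot\nabla v$ is orthogonal to $\xi$ on $T$, and $\|(\bb-\bb(x_T))\cdot\nabla v\|_T\lesssim\|v\|_T$ by the inverse inequality.

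\subsection{Caccioppoli inequality and weak approximation}

\begin{lemma}[Weighted stability]\label{lem:stab}
There is a Lipschitz function $\phi\asymp1$ on $\widehat K$ with the following property. Let $0\le\eta\le1$ satisfy $|\nabla\eta|\le1/\ell$ and $\eta=1$ on $D^+$, and put $Z:=\supp\nabla\eta$. If $v\in V_h$ and $\eta v$ vanishes outside $K_{9\delta/\beta}$, then
\begin{align*}
 cE_D(v)\le{}&B_h\big(v,\Pi(\eta\phi v)\big)+\frac12\int\phi\,(\bb\cdot\nabla\eta)\,v^2\\
 &+CL^{-1/2}E_{(\supp\eta)^+}(v)+C\ell^{-1}h^{1/2}\|v\|_{Z^+}E_{Z^+}(v)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
If $\delta\ge\beta H$, let $\psi:=x_1/H$. Otherwise let $\psi:=x_1/H+\sum_i\operatorname{sign}(b_i)\int_0^{x_i}\rho_0$. In both cases $|\psi|\lesssim1$, $|\nabla\psi|\le\rho$ and $\bb\cdot\nabla\psi\gtrsim\rho$. For a large constant $C_0$, the function $\phi:=e^{-C_0\psi}$ therefore satisfies
\[
 -\tfrac12\bb\cdot\nabla\phi+(\mu+\tfrac12\dvg\bb)\phi\ge\rho\phi .
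\]
Put $\varphi:=\eta\phi$. Integration by parts yields
\begin{align*}
 c_h(v,\varphi v)&=\int\big(-\tfrac12\bb\cdot\nabla\varphi+(\mu+\tfrac12\dvg\bb)\varphi\big)v^2+\frac12\int_\Gamma\varphi|\bb\cdot\bn|\jump v^2\\
 &\ge\int\varphi\rho v^2+\frac12\int_\Gamma\varphi|\bb\cdot\bn|\jump v^2-\frac12\int\phi\,(\bb\cdot\nabla\eta)v^2 .
\end{align*}
Let $\varphi_h$ be the piecewise constant function with values $\varphi_T:=\min_T\varphi$, and set
\[
 \alpha_T:=\|\nabla\varphi\|_{L^\infty(T^+)},\qquad \mathcal R:=h^{1/2}\sum_T\alpha_T\|v\|_{T^+}E_{T^+}(v)^{1/2}.
\]
The function $\xi:=(I-\Pi)(\varphi v)=(I-\Pi)((\varphi-\varphi_h)v)$ obeys $\|\xi\|_T+h^{1/2}\|\xi|_T\|_{\partial T}\lesssim h\alpha_T\|v\|_T$. Thus $|c_h(v,\xi)|\lesssim\mathcal R$ by \eqref{eq:orth}.

For the diffusion part, $z:=\Pi(\varphi v)-\varphi_hv$ satisfies $|z|_{1,T}\lesssim\alpha_T\|v\|_{T^+}$. Since $\varepsilon|v|_{1,T}\le h^{1/2}E_T(v)^{1/2}$, we get $|a_h(v,z)|\lesssim\mathcal R$. On a face shared by $T$ and $T'$, we have $|\jump{\varphi_hv}-\varphi_T\jump v|\lesssim h\alpha_T\big|v|_{T'}\big|$. The discrete trace inequality then gives
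\[
 \Big|a_h(v,\varphi_hv)-\sum_T\varphi_Te_T(v)\Big|\lesssim\mathcal R .
\]
In view of \eqref{eq:eT}, it remains to estimate $\mathcal R$. The number $\alpha_T$ vanishes unless $T\subset(\supp\eta)^+$. It is bounded by $C\min_T\rho$, plus $C/\ell$ if $T\subset Z^+$. As $(h\rho)^{1/2}\lesssim L^{-1/2}$, these two contributions produce the last two terms of the claim.
\end{proof}

\begin{lemma}[Caccioppoli-type inequality]\label{lem:cacc}
Let $\ell\ge C_1h$, $r\ge-H/2$, $r+3\ell\le7\delta/4$, and $S:=K_{r+3\ell}\setminus K_r$. Then
\[
 E_{K_r}(u)\lesssim\ell^{-1}\|u\|_S^2+E_S(u)\qquad\text{for all }u\in\HB .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stab} with $\eta=1$ on $K_{r+\ell}$ and $\eta=0$ outside $K_{r+2\ell}$. The term with $B_h$ vanishes, and $Z^+\subset S$. Absorb $CL^{-1/2}E_{K_r}(u)$ on the left, and use Young's inequality and $h\le\ell$ for the last term.
\end{proof}

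Next we need an approximation property in terms of $E$. For $\varepsilon=0$, this quantity contains no derivatives of $u$. Condition (M) nevertheless lets it control $p+1$ derivatives of a local average. Fix $J\in C_c^\infty(\R^d)$, supported in the unit ball, with $J*q=q$ for all $q\in\mathbb Q_p$, and put $\tilde u:=h^{-d}J(\cdot/h)*u$. We call $u$ \emph{harmonic on $D$} if $B_h(u,v)=0$ for every $v\in V_h$ supported in an element that meets $D$.

\begin{lemma}[Regularity of discrete solutions]\label{lem:reg}
If $D\subset K_{7\delta/2}$ and $u\in V_h$ is harmonic on $D^+$, then
\[
 h^{-1}\|u-\tilde u\|_D^2+h|u-\tilde u|_{1,D}^2+h^{2p+1}\sum_{i=1}^d\|\partial_i^{p+1}\tilde u\|_D^2\lesssim E_{D^+}(u).
\]
\end{lemma}

\begin{proof}
Fix an element $T$ that meets $D$, and let $\mathcal B$ be a ball of radius $4h$ centered in $T$. Abbreviate $e:=E_{T^+}(u)^{1/2}$. Let $x\in\mathcal B$ and $\bar\bb:=\bb(x)$.

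For an element $T'$ within distance $O(h)$ of $T$, test the equation with $1_{T'}\,\bar\bb\cdot\nabla u\in V_h$. By \eqref{eq:ibp}, the bound $|\bb-\bar\bb|\lesssim h$ and inverse inequalities,
\[
 \|\bar\bb\cdot\nabla u\|_{T'}\lesssim\|u\|_{T'}+h^{-1/2}e+\varepsilon^{1/2}h^{-1}e\lesssim h^{-1/2}e .
\]
The distributional derivative of $u$ in the direction $\bar\bb$ is a measure. Its mass on $T'$ is
\[
 \int_{T'}|\bar\bb\cdot\nabla u|+\int_{\partial T'}|\bar\bb\cdot\bn|\,|\jump u|\lesssim h^{(d-1)/2}e,
\]
where we used $|\bar\bb\cdot\bn|\le|\bb\cdot\bn|+Ch$.

Now take $t$ from (M). On the ball $\mathcal B_x$ of radius $\theta h$ around $x$, the translate $u(\cdot-t\bar\bb)$ coincides with a single polynomial $q_x\in\mathcal P$. Integration along lines in the direction $\bar\bb$ gives
\[
 \|u-q_x\|_{L^1(\mathcal B_x)}\lesssim t\,h^{(d-1)/2}e\lesssim h^{(d+1)/2}e .
\]
If $|x-x'|\le\theta h$, then $\mathcal B_x\cap\mathcal B_{x'}$ contains a ball of radius $\theta h/2$. By equivalence of norms on $\mathcal P$, it follows that $\|q_x-q_{x'}\|_{L^1(\mathcal B)}\lesssim h^{(d+1)/2}e$. Covering $\mathcal B$ by a bounded chain of such balls, we find one $q\in\mathcal P$ with $\|u-q\|_{L^1(\mathcal B)}\lesssim h^{(d+1)/2}e$. The inverse inequality turns this into
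\[
 \|u-q\|_{T'}\lesssim h^{1/2}e\qquad\text{for all elements $T'$ within distance $h$ of $T$.}
\]
Mollification preserves $q$, so $\|\partial^\alpha(\tilde u-q)\|_T\lesssim h^{1/2-|\alpha|}e$ for $|\alpha|\le p+1$. Moreover, $|u-q|_{1,T}\lesssim h^{-1/2}e$ and $\partial_i^{p+1}q=0$. This proves the estimate on $T$, and summation completes the proof.
\end{proof}

\begin{lemma}[Weak approximation and inverse estimate]\label{lem:approx}
Let $Q\subset K_{7\delta/2}$ be an axis-parallel cube of side $\ell\ge h$, and let $u\in V_h$ be harmonic on $Q^+$. Then
\begin{align}
 \inf_{q\in\R}\|u-q\|_Q^2&\lesssim\ell^2|u|_{1,Q^+}^2,\label{eq:poinc}\\
 \inf_{q\in\mathbb Q_p}\|u-q\|_Q^2&\lesssim\Phi(\ell)^{-1}E_{Q^+}(u),\label{eq:jackson}\\
 \ell^2|u|_{1,Q}^2&\lesssim\|u\|_Q^2+\Phi(\ell)^{-1}E_{Q^+}(u).\label{eq:bernstein}
\end{align}
\end{lemma}

\begin{proof}
The broken Poincar\'e inequality on element patches \cite{Brenner} gives $\|u-\tilde u\|_T+h\|\nabla\tilde u\|_T\lesssim h|u|_{1,T^+}$. Poincar\'e's inequality for $\tilde u$ on $Q$ then yields \eqref{eq:poinc}.

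If the first term of $\Phi(\ell)$ is the larger one, the other two claims follow from \eqref{eq:poinc} and $\varepsilon|u|_{1,D}^2\le E_D(u)$. Otherwise $\Phi(\ell)^{-1}\asymp\ell^{2p+2}h^{-2p-1}\ge\ell^2/h\ge h$, and Lemma~\ref{lem:reg} shows that
\[
 \|u-\tilde u\|_Q^2+\ell^2|u-\tilde u|_{1,Q}^2+\ell^{2p+2}\sum_i\|\partial_i^{p+1}\tilde u\|_Q^2\lesssim\Phi(\ell)^{-1}E_{Q^+}(u).
\]
The $L^2(Q)$-projection onto $\mathbb Q_p$ is a product of one-dimensional projections. Its error for $\tilde u$ is therefore at most $C\ell^{p+1}\sum_i\|\partial_i^{p+1}\tilde u\|_Q$, which gives \eqref{eq:jackson}. The one-dimensional interpolation inequality $\ell\|\partial_i\tilde u\|_Q\lesssim\|\tilde u\|_Q+\ell^{p+1}\|\partial_i^{p+1}\tilde u\|_Q$ gives \eqref{eq:bernstein}.
\end{proof}

\subsection{Decay of the eigenvalues}

We will apply these estimates on many thin shells. The next lemma ensures that the exceptional modes of different shells do not accumulate. Part (i) is the determinant argument of \cite{LW,HMP}.

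\begin{lemma}\label{lem:forms}
Let $q_0,\dots,q_N$ be positive semidefinite quadratic forms on $\HB$, and let $m,N\ge1$ be integers.
\begin{itemize}
\item[(i)] Let $\gamma>0$ and $q_0\le\dots\le q_N$. If $(1+\gamma)q_{j-1}\le q_j$ up to $m$ modes for each $j\ge1$, then $q_0\le(1+\gamma)^{-N/2}q_N$ up to $2m$ modes.
\item[(ii)] If $q_0\le q_j$ up to $m$ modes for each $j\ge1$, then $q_0\le\frac2N\sum_{j=1}^Nq_j$ up to $2m$ modes.
\end{itemize}
\end{lemma}

\begin{proof}
If a conclusion fails, the reverse strict inequality holds on $W\setminus\{0\}$ for some subspace $W$ of dimension $2m$. In particular, $q_0$ is positive definite on $W$. We take determinants and traces in a $q_0$-orthonormal basis of $W$. Each inequality assumed up to $m$ modes holds on a subspace of $W$ of dimension $m$. In case (i), the min-max principle gives $\det q_j\ge(1+\gamma)^m\det q_{j-1}$, which contradicts $1>(1+\gamma)^{-Nm}\det q_N$. In case (ii), $\operatorname{tr}q_j\ge m$, which contradicts $2m>\frac2N\sum_j\operatorname{tr}q_j$.
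\end{proof}

\begin{lemma}[Estimates across a layer]\label{lem:layer}
Let $r\ge-H/2$, $r+w\le7\delta/4$ and $C_1h\le\ell\le w/7$. Up to $C(H/\ell)^{d-1}$ modes,
\begin{align}
 E_{K_r}(u)&\le e^{-cw\Phi(\ell)}E_{K_{r+w}}(u),\label{eq:decay}\\
 E_{K_r}(u)&\le C\ell^2w^{-1}|u|_{1,\omega^*}^2.\label{eq:entry}
\end{align}
\end{lemma}

\begin{proof}
Let $N:=\lfloor w/(7\ell)\rfloor\asymp w/\ell$. For $s=r+7j\ell$ with $0\le j<N$, put
\[
 S:=K_{s+5\ell}\setminus K_{s+2\ell},\qquad S':=K_{s+7\ell}\setminus K_s .
\]
Cover $S$ by $O((H/\ell)^{d-1})$ cubes $Q$ from a grid of width $\ell$, each of which meets $S$. The sets $Q^+$ lie in $S'$ and have bounded overlap. Suppose that $u$ is orthogonal to $\mathbb Q_p$ on each of these cubes, which imposes $O((H/\ell)^{d-1})$ linear conditions.

Lemma~\ref{lem:cacc}, estimate \eqref{eq:jackson} and $\ell\Phi(\ell)\le2$ give
\[
 E_{K_s}(u)\lesssim(\ell\Phi(\ell))^{-1}E_{S'}(u).
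\]
This means $(1+\gamma)E_{K_s}(u)\le E_{K_{s+7\ell}}(u)$ with $\gamma=c\,\ell\Phi(\ell)\lesssim1$. Hence \eqref{eq:decay} follows from Lemma~\ref{lem:forms}(i).

We also have $E_S(u)\lesssim h|u|_{1,S}^2+\delta^{-1}\|u\|_S^2$. If $\ell\le\delta$, Lemma~\ref{lem:cacc} and \eqref{eq:poinc} thus give $E_{K_r}(u)\lesssim\ell|u|_{1,S'}^2$. The $N$ shells $S'$ are disjoint, so Lemma~\ref{lem:forms}(ii) yields \eqref{eq:entry}.

If $\ell>\delta$, then $\rho\lesssim1/\ell$ outside the $\ell$-neighborhoods of the planes $x_i=\pm H/2$, but we do not need this refinement. Instead, we use that $\rho_0$ has bounded integral. The one-dimensional trace inequality in each coordinate gives
\[
 \int_Q\rho\,\tilde u^2\lesssim\ell^{-1}\|\tilde u\|_Q^2+\ell\|\nabla\tilde u\|_Q^2\lesssim\ell|u|_{1,Q^+}^2,
\]
and $\int_Q\rho(u-\tilde u)^2\lesssim h|u|_{1,Q^+}^2$. So again $E_S(u)\lesssim\ell|u|_{1,S'}^2$, and we conclude as before.
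\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
Assume {\rm(V)}, {\rm(M)}, $0\le\varepsilon\le h$ and $L\ge L_0$. Then
\begin{equation}\label{eq:upper}
 \lambda_n\le C\exp\Big(-c\,\delta\,\Phi\big(Hn^{-1/(d-1)}\big)\Big)\qquad\text{for all }n\ge Cn_* .
\end{equation}
\end{theorem}

\begin{proof}
Let $C_1h\le\ell\le\ell_*$ and $m:=(H/\ell)^{d-1}$. By \eqref{eq:scales}, $\delta\Phi(\ell)\ge1$ and $\ell\le\delta L^{-1/2}$.

We first show that
\begin{equation}\label{eq:interior}
 \|u\|_{K_{5\delta/4}}^2\lesssim\delta\,E_{K_{5\delta/4}}(u)\qquad\text{up to $Cm$ modes.}
\end{equation}
Outside $K_{-\delta}$ we can use $\rho\gtrsim1/\delta$. For each $j\ge0$ with $2^j\delta<H/2$, apply \eqref{eq:decay} with $w=-r=2^j\delta$ and with the length $\ell_j:=2^{j/(4p+4)}\ell$. Since $w\Phi(\ell_j)\ge2^{j/2}$, and since $\rho\gtrsim4^{-j}/\delta$ on $K_{-2^j\delta}\setminus K_{-2^{j+1}\delta}$, we obtain
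\[
 \|u\|^2_{K_{-2^j\delta}\setminus K_{-2^{j+1}\delta}}\lesssim4^j\delta\,e^{-c2^{j/2}}E_{K_0}(u)
\]
up to $C2^{-j(d-1)/(4p+4)}m$ modes. Both the bounds and the numbers of modes are summable in $j$, which proves \eqref{eq:interior}.

On each element, $\|Pu-\chi(x_T)u\|_T\lesssim(h/\delta)\|u\|_T$ for $x_T\in T$. Inverse inequalities, followed by \eqref{eq:bernstein} on a grid of cubes, give
\[
 |Pu|_{1,\omega^*}^2\lesssim|u|_{1,K_\delta^+}^2+\delta^{-2}\|u\|_{K_\delta^+}^2\lesssim\ell^{-2}\Big(\|u\|_{K_{5\delta/4}}^2+\delta E_{K_{5\delta/4}}(u)\Big).
\]
Now use \eqref{eq:interior}, then \eqref{eq:decay} with $r=5\delta/4$, and finally \eqref{eq:entry} with $r=3\delta/2$, both with $w=\delta/4$. Up to $C_2m$ modes,
\[
 |Pu|_{1,\omega^*}^2\lesssim\frac{\delta}{\ell^2}E_{K_{5\delta/4}}(u)\le\frac{\delta}{\ell^2}e^{-c\delta\Phi(\ell)}E_{K_{3\delta/2}}(u)\lesssim e^{-c\delta\Phi(\ell)}|u|_{1,\omega^*}^2 .
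\]
Thus $\lambda_n\lesssim e^{-c\delta\Phi(\ell)}$ whenever $n>C_2(H/\ell)^{d-1}$.

For $n\ge2C_2n_*$, choose $\ell:=\max\{C_1h,\,H(2C_2/n)^{1/(d-1)}\}$. As long as $n\lesssim(H/h)^{d-1}$, we have $\ell\asymp Hn^{-1/(d-1)}$, and \eqref{eq:upper} follows. For larger $n$ we have $\lambda_n=0$. Indeed, take $r=3\delta/2$ and $\ell=C_1h$ in Lemma~\ref{lem:cacc}. If $u$ vanishes on the $O((H/h)^{d-1})$ elements that meet $S$, then $Pu=0$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

In this subsection, let $\bb\in C^{p+2}$ and $\mu\in C^{p+1}$. We place oscillating sources upstream of $\omega^*$ and detect their responses inside the subdomain with solutions of the adjoint transport equation.

Write $t:=x_1+H/2$, $x':=(x_2,\dots,x_d)$ and $\Sigma:=(-H/4,H/4)^{d-1}$. Along streamlines we have $|dx'/dt|\le1/\beta$. For $-7\delta\le t\le\delta$, the streamlines through $\{t=0\}\times\Sigma$ therefore form a tube in the closure of $K_{7\delta/\beta}$. Let $\Xi(x)\in\Sigma$ be the point at which the streamline through $x$ crosses $t=0$. Let $a$ solve $-\bb\cdot\nabla a+\mu a=0$ with $a=1$ at $t=0$. On the tube, $x\mapsto(t,\Xi(x))$ and its inverse are bounded in $C^{p+2}$, and $a\asymp1$ is bounded in $C^{p+1}$.

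Let $\ell:=\Lambda\ell_*$, where $\Lambda\ge1$ is a constant chosen below. We choose $L_0$ after $\Lambda$, so that $\ell/\delta\le\Lambda L^{-1/2}$ is as small as needed. Fix a nonzero $g_0\in C_c^\infty((0,1)^{d-1})$ and a family of $\asymp(H/\ell)^{d-1}$ disjoint cubes $x_k'+(0,\ell)^{d-1}$ in $\Sigma$. Let $\mathcal G$ be the space of profiles
\[
 g=\ell\,\partial_2\hat g,\qquad \hat g(x')=\sum_kc_k\,g_0\big((x'-x_k')/\ell\big).
\]
For $g\in\mathcal G$, define
\[
 V:=a\cdot(g\circ\Xi),\qquad f_g:=\delta^{-1}V\,1_{\{-5\delta<t<-4\delta\}},
\]
extended by zero outside the tube. Let $\zeta(t)$ be a smooth cutoff that is supported in $[-7\delta,\beta\delta/8]$, equals one on $[-6\delta,\beta\delta/16]$, and satisfies $|\zeta^{(j)}|\lesssim\delta^{-j}$. We split
\[
 b_1\zeta'V=W_-+W_+
\]
into its parts in $t<0$ and $t>0$. Both are supported at distance at least $\delta$ from $\supp f_g$. On $\supp W_+$ we have $\beta\delta/16\le t\le H/8$ and $|x'|_\infty\le3H/8$, so this set lies in $K_{-2h}$. If $\|g\|_\Sigma=1$, then, with constants independent of $\Lambda$,
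\begin{equation}\label{eq:beam}
 \|f_g\|+\|W_\pm\|\lesssim\delta^{-1/2},\qquad(f_g,\zeta V)\asymp1,\qquad\|\zeta V\|_{H^j}\lesssim\delta^{1/2}\ell^{-j}\quad(j\le p+1).
\end{equation}

\begin{lemma}[Transmission]\label{lem:beam}
For each $C_*$ there is $\Lambda$ with the following property. Let $g\in\mathcal G$ with $\|g\|_\Sigma=1$. Suppose that $u\in V_h$ satisfies $E_{\widehat K}(u)\le C_*$ and $B_h(u,v)=(f_g,v)$ for all $v\in V_h$ supported in $K_{8\delta/\beta}$. Then $|(u,W_-+W_+)|\ge c$. Condition {\rm(M)} is not needed.
\end{lemma}

\begin{proof}
Put $y:=\zeta V$ and $\xi:=y-\Pi y$. Since $y$ is continuous and $-\bb\cdot\nabla V+\mu V=0$, we have $c_h(u,y)=-(u,W_-+W_+)$. Testing with $\Pi y$ gives
\[
 (f_g,y)+(u,W_-+W_+)=(f_g,\xi)-c_h(u,\xi)+a_h(u,\Pi y).
\]
By \eqref{eq:orth}, \eqref{eq:beam} and the approximation properties of $\Pi$, the three terms on the right are bounded by constant multiples of
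\[
 (h/\ell)^{p+1},\qquad C_*^{1/2}\delta^{1/2}h^{p+1/2}\ell^{-p-1},\qquad C_*^{1/2}(\varepsilon\delta)^{1/2}\ell^{-1}.
\]
Each is at most $(1+C_*^{1/2})(\delta\Phi(\ell))^{1/2}$, and $\delta\Phi(\ell)\le2\Lambda^{-2}$. Since $(f_g,y)\asymp1$, the claim follows for large $\Lambda$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Under the assumptions of Theorem~\ref{th:upper}, let $\bb\in C^{p+2}$ and $\mu\in C^{p+1}$. Then $\lambda_n\ge c$ for all $n\le cn_*$.
\end{theorem}

\begin{proof}
Let $X$ consist of the functions in $V_h$ that are supported in $K_{9\delta/\beta}$. Lemma~\ref{lem:stab} with $\eta=1$ gives $E_{\widehat K}(v)\lesssim B_h(v,\Pi(\phi v))$ for $v\in X$. Hence, for each $g\in\mathcal G$, there is a unique $u\in X$ with $B_h(u,v)=(f_g,v)$ for all $v\in X$. It depends linearly on $g$ and is harmonic on $K_{7\delta/2}$.

Let $\|g\|_\Sigma=1$. Since $\rho\asymp1/\delta$ near $\supp f_g$, we have $(f_g,\Pi(\phi u))\lesssim E_{\widehat K}(u)^{1/2}$. Thus $E_{\widehat K}(u)\le C_*$ with $C_*$ independent of $\Lambda$, and we fix $\Lambda$ by Lemma~\ref{lem:beam}.

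The response upstream of the source is small. To see this, apply Lemma~\ref{lem:stab} with a nonincreasing function $\eta(t)$ that falls linearly from one to zero on $[-17\delta/3,-16\delta/3]$. Then $\bb\cdot\nabla\eta\le0$, the test function vanishes on $\supp f_g$, and $\|u\|_{Z^+}\lesssim\delta^{1/2}$. We obtain $E_{\{t\le-6\delta\}}(u)\lesssim L^{-1/2}$, and so $|(u,W_-)|\lesssim L^{-1/4}$. Consequently, $|(u,W_+)|\ge c$.

Next we use that $W_+$ oscillates. Let $Y$ be the vector field that corresponds to $\partial_2$ in the coordinates $(t,\Xi)$. It is bounded in $C^1$ and tangent to the planes $t=\text{const}$. In $t>0$ we have
\[
 W_+=\ell\dvg F-\ell\,\zeta'\dvg(b_1aY)\,\hat g\circ\Xi,\qquad F:=\zeta'b_1a\,(\hat g\circ\Xi)\,Y .
\]
The trace inequality gives $\|F\|+h^{1/2}\|F\|_\Gamma\lesssim\|F\|+h\|\nabla F\|\lesssim\delta^{-1/2}$. Also, the $L^2$-norm of $u$ on the slab $0<t<\delta$ is $O(\delta^{1/2})$. Elementwise integration by parts now yields
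\[
 c\le|(u,W_+)|\lesssim\ell\delta^{-1/2}|u|_{1,K_{-2h}}+\ell .
\]
Since $\ell$ is small and $Pu=u$ on all elements that meet $K_{-2h}$, we conclude that
\begin{equation}\label{eq:inside}
 |Pu|_{1,\omega^*}^2\ge|u|_{1,K_{-2h}}^2\gtrsim\delta\ell^{-2}\asymp\delta\ell_*^{-2}.
\end{equation}

Finally, cover $K_{3\delta}\setminus K_{-2h}$ by grid cubes of side $\ell_*$. On these cubes $\rho\asymp1/\delta$, so \eqref{eq:bernstein} and \eqref{eq:scales} give
\[
 |u|_{1,K_{3\delta}\setminus K_{-2h}}^2\lesssim\delta\ell_*^{-2}E_{\widehat K}(u)\lesssim\delta\ell_*^{-2}.
\]
Together with \eqref{eq:inside}, this shows $0<|u|_{1,\omega^*}^2\lesssim|Pu|_{1,\omega^*}^2$. The restrictions $u|_{\omega^*}$ thus form a subspace of $\HB$ of dimension $\dim\mathcal G\asymp n_*$ on which the Rayleigh quotient is bounded below.
\end{proof}

Define
\[
 s:=\begin{cases}(d-1)/(2p+2)&\text{if }\Pe\ge L^{p/(p+1)},\\ (d-1)/2&\text{otherwise.}\end{cases}
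\]
The first case is the one in which the numerical dissipation determines $\ell_*$. In both cases $\delta\Phi(Hn^{-1/(d-1)})\ge(n/n_*)^{1/s}$, so the two theorems answer our question.

\begin{corollary}[Saturation law]\label{cor:count}
Under the assumptions of Theorem~\ref{th:lower}, there is a constant $\tau_0\in(0,1/2)$ such that
\[
 c\,n_*\le\#\{n:\lambda_n>\tau\}\le C\,n_*\big(\log(1/\tau)\big)^s\qquad\text{for all }0<\tau\le\tau_0 .
\]
For $\Pe\ge L^{p/(p+1)}$, including $\varepsilon=0$, we have $n_*=(H/h)^{d-1}L^{-(d-1)/(2p+2)}$.
\end{corollary}

The rate of decay beyond $n_*$ cannot be improved in general either.

\begin{theorem}[Sharpness of the decay rate]\label{th:cart}
Let $\varepsilon=\mu=0$, $\delta\ge\beta H$ and $L\ge L_0$, and let $\bb$ be constant with $b_i\ge\beta$ for all $i$. On a uniform grid of cubes,
\[
 \lambda_n\ge c\exp\big(-C(n/n_*)^{(2p+2)/(d-1)}\big)\qquad\text{for all }n\le c(H/h)^{d-1}.
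\]
\end{theorem}

\begin{proof}
We may complexify the spaces. Let $h_0\asymp h$ be the grid width. The discrete operator is $\sum_ib_iD_i$, where $D_i$ is the one-dimensional upwind DG derivative in $x_i$. For small $z\in\mathbb C$, the one-dimensional equation $De_z=(z/h_0)e_z$ has a nonzero solution with $e_z(\cdot+h_0)=R(z)e_z$. Here $R$ is the subdiagonal Pad\'e approximant of the exponential, and $R(z)=e^z+O(|z|^{2p+2})$ \cite{LR}.

Let $I\times Q'\subset K_{-2h}$ be a half-open cube of grid cells with side $H_0\asymp H$. Choose $n$ distinct nonzero vectors $k=(k_2,\dots,k_d)\in(2\pi/H_0)\mathbb Z^{d-1}$ with $|k|\lesssim n^{1/(d-1)}/H$. Then $h|k|$ is small. For $j\ge2$, solve $R(z_j)=e^{\mathrm ih_0k_j}$ with $z_j=\mathrm ih_0k_j+O(|hk|^{2p+2})$, and put $z_1:=-b_1^{-1}\sum_{j\ge2}b_jz_j$. The function $u_k:=\prod_je_{z_j}(x_j)$ is a nonconstant discrete solution. It is $H_0$-periodic in $x'$, and $\log|R(z_1)|=O(|hk|^{2p+2})$.

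The $u_k$ are joint eigenfunctions of the grid shifts in $x'$, with distinct unimodular eigenvalues. They are therefore orthogonal in the broken $H^1$-form on each half-open layer of cells over $Q'$. The contribution of $u_k$ changes by the factor $|R(z_1)|^2$ from one layer to the next. The cube $I\times Q'$ contains $\asymp H/h$ layers, while $\omega^*$ is covered by boundedly many periodic copies of $O(H/h)$ consecutive layers. On the span of the $u_k$, it follows that
\[
 |Pu|_{1,\omega^*}^2\ge c\exp\Big(-C\frac Hh\max_k|hk|^{2p+2}\Big)|u|_{1,\omega^*}^2 .
\]
Since $n_*\asymp(H/h)^{(d-1)(2p+1)/(2p+2)}$, this is the claim.
\end{proof}

\begin{remark}\label{rem:aligned}
Condition (M) cannot be omitted from Theorem~\ref{th:upper}. Let $\bb=(1,0,\dots,0)$ and $\varepsilon=\mu=0$ on a Cartesian grid. Every function in $V_h$ that is independent of $x_1$ and supported in $|x'|_\infty\le H/4$ is a discrete solution. Hence $\lambda_n\ge c$ for all $n\le c(H/h)^{d-1}$. Aligning the mesh with the flow thus raises the order of the coarse space dimension.
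\end{remark}

\begin{remark}
For generous overlap in two dimensions, the finite volume scheme saturates at $\Pe\asymp1$ with about $(H/h)^{1/2}$ modes. Elements of degree one saturate at $\Pe\asymp(H/h)^{1/2}$ with about $(H/h)^{3/4}$ modes. The earlier saturation for $p=0$ agrees with \cite[Section~5.4]{HBS}. The comparison is only qualitative, because those experiments use two layers of overlap, whereas we need $L\ge L_0$.
\end{remark}

\section{Two-level restricted additive Schwarz preconditioning}\label{sec:ras}

We now pose \eqref{eq:pde} on the torus $\R^d/\mathbb Z^d$, where every subdomain is interior. We assume
\begin{equation}\label{eq:coercive}
 \mu+\tfrac12\dvg\bb\ge\mu_0>0,
\end{equation}
as in an implicit time step for an incompressible flow. Let $\sum_j\chi_j=1$. Suppose that the domains $\omega_j^*$ have bounded overlap, and that each pair $(\chi_j,\omega_j^*)$ satisfies the assumptions of Section~\ref{sec:evp} with the same $H$ and $\delta$, up to translating, permuting and reflecting the coordinates. Constants may now also depend on $\mu_0$ and on the overlap number.

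Let $\pi_j$ and $\pi_S$ be the $B_h$-Galerkin projections onto $V_h^0(\omega_j^*)$ and onto a coarse space $S\subset V_h$. Put $P_ju:=I_h(\chi_ju)$. The one-level and the hybrid two-level preconditioned operators of \cite{HBS} are
\[
 G_1:=\sum_jP_j\pi_j,\qquad G:=G_1+\pi_S(I-G_1).
\]
With the discrete solution $u^e$, the iteration reads $u^{(k+1)}=u^{(k)}+G(u^e-u^{(k)})$. The MS-GFEM coarse space is spanned by the images under $P_j$ of the first $n$ eigenfunctions of each subdomain. The next proof follows the error splitting of \cite{SMS,HBS}.

\begin{theorem}[Convergence down to zero diffusion]\label{th:iter}
In this periodic coercive setting, let $0\le\varepsilon\le h$ and $\vartheta\in(0,1)$. If
\[
 n\ge Cn_*\Big(\log\frac1{h\vartheta}\Big)^s,
\]
then the MS-GFEM coarse space gives $\|(I-G)v\|\le\vartheta\|v\|$ for all $v\in V_h$.
\end{theorem}

\begin{proof}
We have $B_h(v,v)\ge\mu_0\|v\|^2$ and $|B_h(u,v)|\lesssim h^{-1}\|u\|\|v\|$. All Galerkin projections therefore exist and have $L^2$-norm $O(h^{-1})$. The functions $u_j:=(v-\pi_jv)|_{\omega_j^*}$ belong to $H_B(\omega_j^*)$ and satisfy $|u_j|_{1,\omega_j^*}\lesssim h^{-2}\|v\|_{\omega_j^*}$. Let $\varphi_j$ be the part of $u_j$ along the first $n$ eigenfunctions. Then
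\[
 (I-G)v=(I-\pi_S)\sum_jP_j(u_j-\varphi_j).
\]
The broken Friedrichs inequality \cite{Brenner} gives
\[
 \|P_j(u_j-\varphi_j)\|\lesssim|P_j(u_j-\varphi_j)|_{1,\omega_j^*}\le\lambda_{j,n+1}^{1/2}|u_j|_{1,\omega_j^*}.
\]
By bounded overlap and Theorem~\ref{th:upper}, $\|I-G\|\lesssim h^{-3}\exp(-c(n/n_*)^{1/s})$.
\end{proof}

For a fixed decomposition, a coarse space of dimension
\[
 N_*:=\max\big\{\varepsilon^{1/2},\,h^{(2p+1)/(2p+2)}\big\}^{-(d-1)}
\]
therefore suffices, up to constant and logarithmic factors. Without a coarse space, information needs of order $1/H$ steps to cross the domain \cite{TW}. Our last result shows that no coarse space of dimension $o(N_*)$ removes this obstruction, whatever its construction.

\begin{theorem}[Lower bound for arbitrary coarse spaces]\label{th:any}
In the same setting, let $\bb\in C^{p+2}$ and $\mu\in C^{p+1}$, and let $h$ be sufficiently small. Let $S\subset V_h$ be any subspace, and let $\widetilde G$ be any linear operator such that $\widetilde G-G_1$ has range in $S$. If
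\[
 1\le k\le c/H\qquad\text{and}\qquad k\dim S\le cN_*,
\]
then there is a source whose discrete solution $u^e\ne0$ satisfies
\[
 \|u^e-v\|\ge c\|u^e\|\qquad\text{for all }v\in\operatorname{span}\{\widetilde Gu^e,\dots,\widetilde G^ku^e\}.
\]
In particular, this holds for the $k$-th Richardson or GMRES iterate with zero initial guess.
\end{theorem}

\begin{proof}
Since $\bb$ is Lipschitz continuous and satisfies (V), one of its components has modulus at least $\beta/2$ on a small cube of fixed size. Inside this cube, perform the construction of Section~\ref{sec:lower} with $\beta/2$ in place of $\beta$, and with both $H$ and $\delta$ replaced by a small constant $R$. Then $\dim\mathcal G\asymp N_*$.

Let $u_g$ be the global discrete solution for the source $f_g$, where $\|g\|_\Sigma=1$. By \eqref{eq:coercive},
\[
 E_{\widehat K}(u_g)+\|u_g\|^2\lesssim B_h(u_g,u_g)\lesssim\|f_g\|^2\lesssim1 .
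\]
Lemma~\ref{lem:beam} yields $\|u_g\|_U\ge c$, where $U$ is the part of the tube on which $\zeta'\ne0$. The set $U$ has distance at least $R$ from the supports of all $f_g$.

Put $S_k:=S+G_1S+\dots+G_1^{k-1}S$. This space has dimension at most $k\dim S$ and does not depend on $g$. By induction,
\[
 \operatorname{span}\{\widetilde Gu_g,\dots,\widetilde G^ku_g\}\subset\operatorname{span}\{G_1u_g,\dots,G_1^ku_g\}+S_k .
\]
The function $G_1u_g$ is obtained from local solves with the source $f_g$, and each further application of $G_1$ enlarges the support by $O(H)$. For $k\le c/H$, the functions $G_1u_g,\dots,G_1^ku_g$ thus vanish on $U$. If $\dim S_k<\dim\mathcal G$, we can choose $g$ such that $u_g$ is orthogonal to $S_k$ in $L^2(U)$. For every $v$ in the Krylov space, we then have $\|u_g-v\|\ge\|u_g\|_U\gtrsim\|u_g\|$.
\end{proof}

\section{Conclusions}

On non-aligned meshes and interior subdomains crossed by the flow, MS-GFEM retains those crosswind waves that survive the passage through the overlap and oversampling layers. Physical diffusion damps them at the rate $\varepsilon\ell^{-2}$ and upwinding at the rate $h^{2p+1}\ell^{-2p-2}$. Under our assumptions, the balance of these rates gives the order of the local dimension for all grid P\'eclet numbers from one to infinity. In the hyperbolic limit this dimension is set by the discretization. With generous overlap it is of lower order than the number of interface unknowns, but it grows under refinement, and the gain shrinks as $p$ increases.

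We have not treated subdomains that contain stagnation points or touch the physical boundary, nor diffusion of unbounded contrast. The eigenvalue estimates include the case $\mu=\dvg\bb=0$, but the convergence theorem uses \eqref{eq:coercive}. The stability of the Galerkin coarse problem for pure transport without this condition is not settled here.

\begin{thebibliography}{99}\small
\bibitem{Ainsworth} M.~Ainsworth. Dispersive and dissipative behaviour of high order discontinuous Galerkin finite element methods. \emph{J. Comput. Phys.} 198 (2004), 106--130.
\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.} 9 (2011), 373--406.
\bibitem{Brenner} S.~C.~Brenner. Poincar\'e--Friedrichs inequalities for piecewise $H^1$ functions. \emph{SIAM J. Numer. Anal.} 41 (2003), 306--324.
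\bibitem{DE} D.~A.~Di Pietro and A.~Ern. \emph{Mathematical Aspects of Discontinuous Galerkin Methods}. Springer, 2012.
\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.
\bibitem{HBS} L.~Holbach, P.~Bastian, and R.~Scheichl. Robust spectral preconditioning for high-P\'eclet number convection-diffusion. arXiv:2509.17531, 2025.
\bibitem{Jin} K.~Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026, as cited in \cite{HMP}.
\bibitem{JP} C.~Johnson and J.~Pitk\"aranta. An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation. \emph{Math. Comp.} 46 (1986), 1--26.
\bibitem{LR} P.~Lesaint and P.-A.~Raviart. On a finite element method for solving the neutron transport equation. In \emph{Mathematical Aspects of Finite Elements in Partial Differential Equations}, Academic Press, 1974, 89--123.
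\bibitem{LW} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math.} 152 (2000), 645--658.
\bibitem{Ma} C.~Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. \emph{Found. Comput. Math.} 26 (2026), 1699--1758.
\bibitem{MSD} C.~Ma, R.~Scheichl, and T.~Dodwell. Novel design and analysis of generalized finite element methods based on locally optimal spectral approximations. \emph{SIAM J. Numer. Anal.} 60 (2022), 244--273.
\bibitem{Saunier} A.~Saunier, L.~Agelas, A.~Anciaux Sedrakian, I.~Ben Gharbia, and X.~Claeys. Hierarchical matrix approximability of inverse of convection dominated finite element matrices. arXiv:2512.04824, 2025.
\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.} 126 (2014), 741--770.
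\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. Preprint, 2024.
\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\end{thebibliography}
\end{document}
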